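\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\opt}{\tilde{\ell}^*}
\newcommand{\lin}{\tilde{\ell}^{\mathrm{lin}}}
\newcommand{\Vout}{V_{\mathrm{out}}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Binary Multi-Sender Uniprior Index Coding:\\
Nonlinear Codes Can Save Almost Half\\
Where Linear Codes Save a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study index coding with several senders, each holding some of $n$ one-bit messages, where every receiver knows one message of its own. With a single sender, linear codes are optimal. We show that with several senders they can be almost useless. For every $\epsilon>0$ there are arbitrarily large instances in which a nonlinear code uses at most $(1/2+\epsilon)n$ bits, while every linear code needs at least $n-C$ bits, with $C$ independent of $n$. Neither the factor $1/2$ nor the dependence of $C$ on $\epsilon$ can be avoided. The lower bound extends to vector linear codes over every finite field, with a constant that also depends on the alphabet size. We also find the exact sender size at which linear codes stop being optimal for one-bit messages. If every sender holds at most two messages, the pairwise XOR scheme of Ong, Lim and Ho is optimal among all codes. With three messages per sender, nonlinear codes can already save a constant fraction of the bits where linear codes save a constant number.
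\end{abstract}

\section{Introduction}

We study the multi-sender uniprior multicast problem of Ong, Lim and Ho~\cite{olh13,ohl16}. There are $n$ one-bit messages $\M=\{x_1,\dots,x_n\}$ and $n$ receivers. Receiver $r$ knows $x_r$ and wants a set $\mathcal{W}_r\subseteq\M\setminus\{x_r\}$. Sender $s$ holds a set $\M_s\subseteq\M$, and these sets cover $\M$.

\begin{definition}[Multi-Sender Index Code]
In an index code, each sender $s$ broadcasts $\ell_s$ bits computed from $\M_s$, and each receiver $r$ recovers $\mathcal{W}_r$ without error from the broadcasts and $x_r$. The codelength is $\sum_s\ell_s$, and its minimum is denoted by $\opt$.
\end{definition}

We allow linear codes larger alphabets as well. In a \emph{linear code with alphabet size $q$}, the messages lie in $\F^t$ for a finite field $\F$ with $|\F|^t=q$, and each sender broadcasts $\F$-linear combinations of the symbols it holds. The length is the number of combinations divided by $t$. Let $\lin_q$ be the least such length. Thus $\lin_2$ is the best linear codelength for the binary problem.

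Suppose that every message is wanted by someone. Then
\begin{equation}\label{eq:range}
n/2\le\opt\le\lin_2\le n,
\end{equation}
where the first inequality follows from the pruning bound of~\cite{olh13}. We say that a code of length $\ell$ \emph{saves} $n-\ell$.

For one sender, Ong and Ho~\cite{oh12} proved that $\opt=\lin_2$, and that XORs of two messages suffice. Ong, Lim and Ho~\cite{olh13} extended this to several classes of instances, including senders with disjoint message sets. They ended with an instance in which XORs of three messages beat XORs of two. They observed that their message graph cannot distinguish one sender with three messages from three senders with two each, and they asked for a more general coding scheme. Later work has mainly treated unicast demands~\cite{toj16,loj17}. We know of no published instance of the uniprior problem with $\opt<\lin_2$.

We show that the middle inequality in \eqref{eq:range} can take up almost the whole range: $\opt\le(1/2+\epsilon)n$, while $\lin_q\ge n-O(1)$ for each fixed $\epsilon$ and $q$. We also show that the step from two to three messages per sender is exactly where linear codes cease to be optimal for binary messages.

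The closest earlier results concern one sender and receivers with many priors. Lubetzky and Stav~\cite{ls09} gave instances where scalar linear codes need $n^{1-\epsilon}$ bits and nonlinear codes need $n^{\epsilon}$. Blasiak, Kleinberg and Lubetzky~\cite{bkl11}, building on~\cite{dfz05}, obtained a polynomial ratio against vector linear codes over all fields. These results compare codelengths, and do not prevent linear codes from saving nearly $n$ bits. Our separation is of a different kind, and cannot occur in the classical single-sender unicast problem. There, a code that saves $k$ bits forces every feedback vertex set of the side-information digraph to have at least $k$ vertices~\cite{bbjk11}. The number of disjoint directed cycles then tends to infinity with $k$~\cite{rrst96}, and a linear code saves one bit on each.

\section{Graph Representations}

Following~\cite{olh13}, we attach two graphs on $\{1,\dots,n\}$ to an instance. The \emph{information-flow digraph} $\G$ has an arc $(i\to j)$ when $x_i\in\mathcal{W}_j$. The \emph{message graph} $\U$ joins $i$ and $j$ when some sender holds both $x_i$ and $x_j$.

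\subsection{Terminology}

A \emph{leaf} is a vertex with no outgoing arc, and $\Vout(\G)$ is the number of non-leaf vertices. An instance is \emph{two-way} if the receivers come in pairs and each wants exactly its partner's message. With one sender, such an instance needs exactly $n/2$ bits.

A \emph{connecting set} is a nonempty vertex set that contains no leaf, has no arc leaving it, and induces a connected subgraph of $\U$. Let $\nu(\G,\U)$ be the largest number of disjoint connecting sets.\footnote{In the notation of~\cite{olh13}, $\nu$ is the largest value of $N_{\mathrm{conn}}+N_{\mathrm{tree}}$. A connecting set that meets a message-connected leaf strongly connected component contains it, and can be replaced by it.} The \emph{pairwise scheme} of~\cite{olh13} sends the XORs along a spanning tree of each such set, and sends the other wanted messages uncoded. It gives
\begin{equation}\label{eq:pairwise}
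\lin_2\le\Vout(\G)-\nu(\G,\U).
\end{equation}

\subsection{Lifts}

Our instances are built from a third graph. Fix $m\ge100$, let $\mathcal{P}$ be the set of three-element subsets of $\{1,\dots,m\}$, and put
\[
b=|\mathcal{P}|=\binom m3,\qquad d=4(m+1).
\]
For a \emph{layer} $i\in\{1,\dots,d\}$ and a triple $p\in\mathcal{P}$, define
\[
K_i(p)=\begin{cases}
\{p':|p\cap p'|=1\}, & i\text{ odd},\\
\{p':|p\cap p'|\in\{0,2\}\}, & i\text{ even}.
\end{cases}
\]

\begin{definition}
An \emph{$L$-lift} is a bipartite graph $\Gamma$ whose nodes are $L$ \emph{points} with label $p$ for each $p\in\mathcal{P}$, and $L$ \emph{blocks} in each layer $i$. For each $p$ and $i$, it has a perfect matching between the points with label $p$ and the blocks in layer $i$. It has no other edges.
\end{definition}

We identify a block with its set of neighbors, which contains one point of each label. Each point $v$ lies in one block $B_i(v)$ of each layer $i$. If $v$ has label $p$, let $K_i(v)$ be the set of points of $B_i(v)$ with labels in $K_i(p)$. There are $N=bL$ points and $dL$ blocks, and
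\begin{equation}\label{eq:cost}
2m\cdot dL=\frac{48(m+1)}{(m-1)(m-2)}N\le\frac{50}{m}N.
\end{equation}

\subsection{The Instance of a Lift}

Define sets of points by
\[
R_0(v)=\{v\},\qquad R_i(v)=\bigcup_{u\in K_i(v)}R_{i-1}(u).
\]
The two-way instance $\mathsf{I}(\Gamma)$ has a pair of messages $x_v,z_v$ for each point $v$, so $n=2N$. Write $x_R=\{x_u:u\in R\}$. There are two kinds of senders.
\begin{enumerate}
\item For each block $B$ in layer $i$, a sender holds $\bigcup_{v\in B}x_{R_{i-1}(v)}$.
\item For each point $v$, a sender holds $z_v$ and $x_{R_d(v)}$.
\end{enumerate}
Each sender holds at most $b^d+1$ messages.

\section{Results}

\subsection{Three Lemmas}

The first lemma says that $2m$ nonlinear bits can tie each of the $b$ bits of a block to the other bits. The second says that a linear code pays about $b/m$ for the same ties, in half of the layers. Playing intersection matrices off against each other in different characteristics goes back to Haemers~\cite{haemers79} and Alon~\cite{alon98}, and was brought to index coding in~\cite{ls09}. Arithmetic modulo $4$ was used against linear codes in~\cite{dfz05}.

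For $y\in\{0,1\}^{\mathcal{P}}$, let $\sigma(y)$ be the $2m$ binary digits of the residues
\[
\sigma_j=\sum_{p\ni j}y_p\bmod4,\qquad j=1,\dots,m.
\]

\begin{lemma}\label{lem:code}
For each layer $i$ and triple $p$, there is a Boolean function $\varphi_{i,p}$ of $(y_{p'})_{p'\in K_i(p)}$ such that $\sigma(y)$ determines $y_p\oplus\varphi_{i,p}$. These functions, and the bits of $\sigma$, are nonzero polynomials over $\F_2$ of degree at most two with no constant term.
\end{lemma}

\begin{IEEEproof}
Let $n_k$ be the integer sum of $y_{p'}$ over all $p'$ with $|p\cap p'|=k$. Modulo $4$,
\begin{align*}
\textstyle\sum_{j\in p}\sigma_j&\equiv3y_p+2n_2+n_1,\\
\textstyle\sum_{j=1}^m\sigma_j&\equiv3(y_p+n_2+n_1+n_0).
\end{align*}
For odd $i$, take $\varphi_{i,p}=n_1\bmod2$ and reduce the first line modulo $2$. For even $i$, add the two lines to obtain $2y_p+n_2+3n_0$ modulo $4$. Its second binary digit is $y_p\oplus\varphi_{i,p}$, where $\varphi_{i,p}=\lfloor(n_2+3n_0)/2\rfloor\bmod2$.

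If $k$ is a sum of bits, possibly repeated, its second digit is $\binom k2\bmod2$, the sum of their pairwise products. This gives the degree bound. Each function vanishes at $y=0$ and is not identically zero.
\end{IEEEproof}

Given a field $\F$, put $\gamma_i=1/(m+1)$ if $i$ is odd and $\operatorname{char}\F\ne2$, or if $i$ is even and $\operatorname{char}\F=2$. Put $\gamma_i=0$ otherwise. For every field,
\begin{equation}\label{eq:gamma}
\gamma_1+\dots+\gamma_d=2.
\end{equation}

\begin{lemma}\label{lem:rank}
Fix a layer $i$. Let $U_p,U'_p$, for $p\in\mathcal{P}$, be subspaces of a finite-dimensional $\F$-space, with $U'_p\subseteq\sum_{p'\in K_i(p)}U_{p'}$. Then
\[
\dim\sum_pU_p\le\sum_p\big(\dim U_p-\gamma_i\dim(U_p\cap U'_p)\big).
\]
\end{lemma}

\begin{IEEEproof}
We may assume $\gamma_i>0$. Define a matrix over $\F$ by $A_{pp'}=|p\cap p'|-1$ if $i$ is odd, and $A_{pp'}=|p\cap p'|$ if $i$ is even. Then $A_{pp}\ne0$, and $A_{pp'}=0$ for $p'\in K_i(p)$. Since $|p\cap p'|$ is an inner product of vectors of length $m$, the rank of $A$ is at most $m+1$.

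Let $Q$ be the kernel of the summation map $\bigoplus_pU_p\to\sum_pU_p$. For $g\in\F^{\mathcal{P}}$ and $\rho\in Q$, put $g*\rho=(g_p\rho_p)_p$. The products $g*\rho$ with $g$ in the row space of $A$ span a space $Q'$ of dimension at most $(m+1)\dim Q$.

If $u\in U_p\cap U'_p$, some $\rho\in Q$ has $\rho_p=u$ and is supported on $\{p\}\cup K_i(p)$. Multiplying it by row $p$ of $A$ leaves $A_{pp}u$ in position $p$ and zero elsewhere. Thus $Q'$ contains $\bigoplus_p(U_p\cap U'_p)$, and $\dim Q\ge\gamma_i\sum_p\dim(U_p\cap U'_p)$.
\end{IEEEproof}

The third lemma says that, on a suitable lift, these local costs add up. An \emph{$M$-family} on $\Gamma$ consists of subspaces of one vector space over a field with at most $M$ elements. It has a subspace $Z_a$ of dimension at most $M$ for each node $a$, and a subspace $Z_e\subseteq Z_a\cap Z_{a'}$ for each edge $e=aa'$.

\begin{lemma}\label{lem:lift}
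Fix $m$ and $0<\eta\le1$. There are constants $c_M$, for $M\ge2$, such that for every $L$ some $L$-lift has the following property. For every $M$ and every $M$-family, there is a set $P$ of at most $c_M$ nodes such that the images $\bar Z_a,\bar Z_e$ modulo $\sum_{a\in P}Z_a$ satisfy
\begin{equation}\label{eq:bethe}
\dim\sum_a\bar Z_a\le\sum_a\dim\bar Z_a-\sum_e\dim\bar Z_e+E,
\end{equation}
where $E=\eta|T|+c_M$ and $T=\{a:\bar Z_a\ne0\}$.
\end{lemma}

The proof is in Appendix~A. The count ``nodes minus edges'' is the Bethe entropy, whose connection with graph covers is developed in~\cite{vontobel13}. Related entropy inequalities for random regular graphs appear in~\cite{bs18}. The idea of fixing a few variables before a rank computation is the pinning used in~\cite{ceghr20}. Here the family may be chosen after the graph, and the error must scale with the size of its support.

Throughout, we take $\Lambda=2b^{2d+1}$ and $\eta=1/(4\Lambda)$, and call the lifts given by Lemma~\ref{lem:lift} \emph{good}.

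\subsection{The Gap Between Linear and Nonlinear Codes}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are a constant $k$, constants $C_q$ indexed by the prime powers, and two-way instances with arbitrarily large $n$ and at most $k$ messages per sender, such that:
\begin{enumerate}
\item (Lower bound) $\lin_q\ge n-C_q$ for every $q$.
\item (Achievability) $\opt\le(1/2+\epsilon)n$.
\end{enumerate}
\end{theorem}

The instances are $\mathsf{I}(\Gamma)$ for good lifts $\Gamma$ with $m\ge\max\{100,25/\epsilon\}$. We prove the two parts in Secs.~\ref{sec:lower} and~\ref{sec:ach}.

By \eqref{eq:range}, the factor $1/2$ is optimal. The next statement, proved in Appendix~B, shows that $C_2$ must grow at least in proportion to $1/\epsilon$.

\begin{proposition}\label{prop:necessary}
If a two-way instance with $n=2N$ has $\opt=N+r$, then $\nu(\G,\U)\ge\lfloor N/(r+1)\rfloor$.
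\end{proposition}

\subsection{Two and Three Messages per Sender}

The senders in Thm.~\ref{thm:main} are of bounded but large size. The next two theorems, proved in Appendices~B and~C, locate the threshold.

\begin{theorem}\label{thm:two}
If every sender holds at most two one-bit messages, then
\[
\opt=\lin_2=\Vout(\G)-\nu(\G,\U).
\]
\end{theorem}

\begin{theorem}\label{thm:three}
There are a constant $c>0$, constants $C'_q$, and instances with arbitrarily large $n$, in which every message is wanted and every sender holds at most three messages, such that $\opt\le(1-c)n$ and $\lin_q\ge n-C'_q$ for every $q$.
\end{theorem}

\subsection{Special Cases}

The first consequence measures how much the message graph forgets.

\begin{corollary}\label{cor:graphs}
For every $\epsilon>0$ there are a constant $C$ and arbitrarily large pairs of instances with the same $\G$ and $\U$, such that $\opt\le(1/2+\epsilon)n$ in one and $\opt\ge n-C$ in the other.
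\end{corollary}

\begin{IEEEproof}
Take an instance from Thm.~\ref{thm:main}. Form a second one with a two-message sender for each edge of $\U$. By Thm.~\ref{thm:two}, the second instance has an optimal code that is linear. The senders of the first instance can transmit this code, so its length is at least $n-C_2$.
\end{IEEEproof}

So no function of $(\G,\U)$ alone approximates $\opt$ within a factor smaller than two, the factor that uncoded transmission already achieves.

The second consequence, proved at the end of Appendix~C, leaves the uniprior setting.

\begin{corollary}\label{cor:groupcast}
Consider one sender, and allow receivers to know several messages and to want the same message. For every $\epsilon>0$ there are instances with arbitrarily many messages $N$ and $O_\epsilon(N)$ receivers that have a binary code of length at most $\epsilon N$, while every linear code with alphabet size $q$ has length at least $N-O_{\epsilon,q}(1)$.
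\end{corollary}

\subsection{An Example}

The closing example of~\cite{olh13} is two-way, with pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. Its senders hold the messages indexed by $\{1,3,5\}$, $\{2,3,5\}$, $\{2,4,5\}$ and $\{2,4,6\}$, and $\opt=4$. No sender holds a pair, so a connecting set contains at least two pairs, and $\nu=1$. Split each sender into three senders with two messages each. The graphs are unchanged, but Thm.~\ref{thm:two} now gives $\opt=5$. Corollary~\ref{cor:graphs} enlarges this one-bit difference to almost $n/2$ bits.

\section{Proof of Theorem~\ref{thm:main} (Lower Bound)}\label{sec:lower}

We bound the saving of a linear code from above using the lift, and from below using the sender constraints. Comparing the two bounds shows that the code must tie almost every $x_v$ to $z_v$ through all $d$ layers. Lemma~\ref{lem:rank} then shows that these ties cost twice what they gain.

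\subsection{The Spaces of a Linear Code}

Consider a linear code for any instance, with messages in $\F^t$. Let $W$ be the span of the transmitted linear forms. For $\mathcal{A}\subseteq\M$, let $\spn{\mathcal{A}}$ be the space of linear forms in the messages of $\mathcal{A}$, taken modulo $W$, and put $h(\mathcal{A})=\dim\spn{\mathcal{A}}$.

Let $\mathcal{K}$ be the space of message vectors for which all transmissions are zero. By duality, $h(\mathcal{A})$ is the dimension of the restriction $\mathcal{K}|_{\mathcal{A}}$. The length of the code is at least
\begin{equation}\label{eq:length}
(\dim W)/t=n-h(\M)/t\ge n-h(\M).
\end{equation}

\begin{lemma}\label{lem:forms}
Suppose that the receiver who knows $w'$ wants $w$. Then $\spn{w}\subseteq\spn{w'}$. If, in addition, $s$ is the only sender holding $w$, then $\spn{w}\subseteq\spn{\M_s\setminus\{w\}}$.
\end{lemma}

\begin{IEEEproof}
The receiver cannot distinguish a vector in $\mathcal{K}$ with $w'=0$ from the zero vector, so such a vector has $w=0$. By duality, for every form $f(w)$ there is a form $f'(w')$ with $f(w)-f'(w')\in W$. This is the first claim.

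For the second, write $f(w)-f'(w')$ as a sum with one term from the span of each sender's transmissions. Only the term of sender $s$ involves $w$. It therefore equals $f(w)$ plus a form in $\M_s\setminus\{w\}$.
\end{IEEEproof}

Now fix a linear code with alphabet size $q$ for $\mathsf{I}(\Gamma)$, where $\Gamma$ is good. Define message sets
\begin{gather*}
\Y_{i,v}=x_{R_i(v)}\quad(0\le i<d),\qquad\Y_{d,v}=\{z_v\},\\
\Z_v=\bigcup_{i=0}^d\Y_{i,v},\qquad
\Z_B=\bigcup_{v\in B}(\Y_{i-1,v}\cup\Y_{i,v}),
\end{gather*}
where $B$ is a block in layer $i$. We have
\begin{gather}
\spn{\Y_{d,v}}=\spn{\Y_{0,v}},\label{eq:closed}\\
\spn{\Y_{i,v}}\subseteq\sum_{u\in K_i(v)}\spn{\Y_{i-1,u}}\quad(1\le i\le d).\label{eq:step}
\end{gather}
For $i<d$, \eqref{eq:step} follows from the definition of $R_i(v)$. The case $i=d$ and \eqref{eq:closed} follow from Lemma~\ref{lem:forms}.

The set $\Z_a$ of a node $a$ contains only messages of points within distance $2d$ of $a$. As $\Gamma$ has maximum degree $b$, each $\Z_a$ has at most $\Lambda$ elements, and each pair $\{x_v,z_v\}$ meets at most $\Lambda$ of these sets.

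\subsection{An Upper Bound from the Lift}

Put $\spn{\Z_a}$ on each node $a$, and $\spn{\Y_{i-1,v}\cup\Y_{i,v}}$ on the edge between $v$ and $B_i(v)$. This is an $M$-family with $M=\Lambda q$. Let $P$ be the set given by Lemma~\ref{lem:lift}.

Extend the code by sending uncoded all messages in $\Z_a$, for $a\in P$. The result is again a linear index code, so \eqref{eq:closed} and \eqref{eq:step} still hold. Its spaces are the images in Lemma~\ref{lem:lift}, and $h(\M)$ has dropped by at most $Mc_M$. From now on $h$, $\spn{\cdot}$ and $\mathcal{K}$ refer to the extended code. Define
\begin{align*}
J_{i,v}&=\dim\big(\spn{\Y_{i-1,v}}\cap\spn{\Y_{i,v}}\big),\\
\mu_v&=h(x_v)+\sum_{i=1}^d\big(h(\Y_{i,v})-J_{i,v}\big)-h(\Z_v),\\
\Phi&=\sum_Bh(\Z_B)-\sum_v\sum_{i=1}^{d-1}h(\Y_{i,v}),
\end{align*}
and put $\mu=\sum_v\mu_v$ and $X=\sum_vh(x_v)$.

The edge between $v$ and $B_i(v)$ carries a space of dimension $h(\Y_{i-1,v})+h(\Y_{i,v})-J_{i,v}$. The sum over the $d$ edges at $v$ is
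\[
\sum_{i=1}^{d-1}h(\Y_{i,v})+\mu_v+h(\Z_v).
\]
Hence \eqref{eq:bethe} becomes
\begin{equation}\label{eq:one}
h(\M)\le\Phi-\mu+E.
\end{equation}
At most $X$ pairs $\{x_v,z_v\}$ span a nonzero space. So $|T|\le\Lambda X$, and
\begin{equation}\label{eq:error}
E\le X/4+c_M.
\end{equation}

\subsection{A Lower Bound from the Sender Constraints}

We claim that
\begin{equation}\label{eq:two}
h(\M)\ge\Phi.
\end{equation}
Choose a vector in $\mathcal{K}|_{\Z_B}$ for each block $B$. Require, for all $v$ and $1\le i<d$, that the choices at $B_i(v)$ and $B_{i+1}(v)$ agree on $\Y_{i,v}$. Both restrictions lie in $\mathcal{K}|_{\Y_{i,v}}$, so this requirement amounts to $h(\Y_{i,v})$ linear equations. The admissible choices therefore form a space of dimension at least $\Phi$.

An admissible choice gives each message a single value. Indeed, $z_v$ occurs only at $B_d(v)$. If $x_u$ occurs at a block $B$ in layer $i\ge2$, then $x_u\in\Y_{i-1,v}$ for some $v\in B$, so it has the same value at $B_{i-1}(v)$. By induction it has the same value at $B_1(u)$, the only block of layer $1$ where it occurs.

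We thus obtain a message vector. Each sender's messages lie in a single $\Z_B$; for the sender of point $v$, take $B=B_d(v)$. So each sender sees the restriction of a vector in $\mathcal{K}$ and transmits zero. The message vector is therefore in $\mathcal{K}$. Distinct choices give distinct vectors, which proves \eqref{eq:two}.

\subsection{Evaluating the Lower Bound}

By \eqref{eq:closed}, the spaces $\spn{\Y_{1,v}},\dots,\spn{\Y_{d,v}}$ form a cycle in which consecutive intersections have dimensions $J_{j,v}$. Add them one at a time around the cycle, starting from $\spn{\Y_{i,v}}$. This gives
\[
h(\Z_v)\le h(\Y_{i,v})+\sum_{1\le j\le d,\ j\ne i}\big(h(\Y_{j,v})-J_{j,v}\big),
\]
which rearranges to
\begin{equation}\label{eq:J}
J_{i,v}\ge h(x_v)-\mu_v\qquad(1\le i\le d).
\end{equation}
For a block $B$ in layer $i$, \eqref{eq:step} shows that $\spn{\Z_B}=\sum_{v\in B}\spn{\Y_{i-1,v}}$. By Lemma~\ref{lem:rank},
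\[
h(\Z_B)\le\sum_{v\in B}\big(h(\Y_{i-1,v})-\gamma_iJ_{i,v}\big).
\]
Summing over all blocks and using \eqref{eq:J} and \eqref{eq:gamma}, we get
\begin{equation}\label{eq:three}
\Phi\le X-\sum_v\sum_i\gamma_iJ_{i,v}\le X-2(X-\mu)=2\mu-X.
\end{equation}

Now \eqref{eq:one} and \eqref{eq:two} give $\mu\le E$, while \eqref{eq:one} and \eqref{eq:three} give $0\le h(\M)\le\mu-X+E$. Hence $X\le2E$, and \eqref{eq:error} yields $X\le4c_M$. By \eqref{eq:closed}, $h(\M)\le X$. The original code thus had $h(\M)\le(M+4)c_M$. By \eqref{eq:length}, the lower bound holds with $C_q=(M+4)c_M$, which does not depend on $L$. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:main} (Achievability)}\label{sec:ach}

Put $y^{(0)}_v=x_v$. For a point $v$ with label $p$ and $1\le i\le d$, let
\[
y^{(i)}_v=\varphi_{i,p}\big((y^{(i-1)}_u)_{u\in K_i(v)}\big),
\]
where points of a block are indexed by their labels. By induction, $y^{(i)}_v$ is a function of $x_{R_i(v)}$. The senders can therefore transmit the following.
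\begin{enumerate}
\item The sender of a block $B$ in layer $i$ sends the $2m$ bits $\sigma\big((y^{(i-1)}_v)_{v\in B}\big)$.
\item The sender of a point $v$ sends $z_v\oplus y^{(d)}_v$.
\end{enumerate}
By Lemma~\ref{lem:code}, the first transmissions reveal $y^{(i-1)}_v\oplus y^{(i)}_v$ for all $i$ and $v$. The XOR of these over $i$ is $x_v\oplus y^{(d)}_v$. With the second transmission, every receiver obtains $x_v\oplus z_v$, so both receivers of the pair can decode. By \eqref{eq:cost}, the length is
\[
N+2mdL\le\Big(\frac12+\frac{25}{m}\Big)n\le\Big(\frac12+\epsilon\Big)n.
\]
This completes the proof of Thm.~\ref{thm:main}. $\hfill\blacksquare$

\section{Discussions and Future Work}

Ong, Lim and Ho proposed two directions: a more general coding scheme and a more informative graph. Our results show how much is needed in each, for one-bit messages. With at most two messages per sender, their scheme and their graphs already give the exact answer. With three, no linear scheme can guarantee a fixed fraction of the optimal saving. With large senders, neither linear codes nor the graphs $(\G,\U)$ improve on the worst-case factor of two that comes from not coding at all.

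Our lower bounds have two limitations. First, the constants depend on the alphabet size, because Lemma~\ref{lem:lift} counts subspaces. We do not prove that the saving stays bounded when the field or the block length grows with $n$. Second, good lifts are found by a random choice, and the constants are very large. It would be interesting to have explicit instances, and to know whether the order $1/\epsilon$ in Proposition~\ref{prop:necessary} can be attained.

\section*{Appendix A}

We prove Lemma~\ref{lem:lift}. Put $\kappa=bd$, so that an $L$-lift has $\kappa L$ edges and at most $\kappa L$ nodes. Choose its $\kappa$ matchings independently and uniformly. For each $M\ge2$ we define three events, each failing with probability at most $\theta=2^{-M}/3$ for every $L$. With probability at least $1/2$, all of them hold for all $M$.

Fix $M$ and put $\delta=\eta/(2M)$. No constant below depends on $L$. Note that any $k\le L/2$ given pairs of nodes are all edges with probability at most $(2/L)^k$.

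\subsubsection*{Event 1}
\emph{Every nonempty set of $s\le\alpha L$ nodes spans fewer than $(1+\delta)s$ edges.}

Take $\alpha\le1/4$ and $k=\lceil(1+\delta)s\rceil$, so that $s\le k\le2s\le L/2$. Some $s$ nodes span at least $k$ edges with probability at most
\[
\Big(\frac{\mathrm{e}\kappa L}{s}\Big)^s\Big(\frac{\mathrm{e}s}{2}\Big)^k\Big(\frac2L\Big)^k\le(\mathrm{e}^3\kappa\alpha^\delta)^s.
\]
Choose $\alpha>0$ so that the sum over $s\ge1$ is at most $\theta$.

\subsubsection*{Event 2}
\emph{There are at most $c'$ cycles of length less than $1/\delta$.}

The expected number of cycles of length $k$ is at most $(2\kappa)^k$ if $L\ge2k$, and at most $(2k\kappa)^k$ otherwise. Markov's inequality gives a suitable $c'$.

\subsubsection*{Event 3}
Call a family \emph{$\xi$-spread} if every nonzero vector lies in at most $\xi L$ node spaces. The event is that \emph{every $\xi$-spread $M$-family satisfies}
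\begin{equation}\label{eq:dense}
\dim\sum_aZ_a\le\sum_a\dim Z_a-\sum_e\dim Z_e+\eta\alpha L.
\end{equation}

For an edge $e=aa'$, let $D_e\subseteq\bigoplus_aZ_a$ consist of the vectors with some $u\in Z_e$ in position $a$, with $-u$ in position $a'$, and with zero elsewhere. These vectors lie in the kernel of summation. Hence, for any family,
\begin{equation}\label{eq:relations}
\dim\sum_aZ_a\le\sum_a\dim Z_a-\dim\sum_eD_e.
\end{equation}

Reveal the lift one edge at a time. Go through the matchings in a fixed order, and within each, reveal the partners of the points in a fixed order. At each step the partner is uniform among $r$ unmatched blocks, where $r$ depends only on the step. Each value $r\in\{1,\dots,L\}$ occurs $\kappa$ times. So the product of the values $r$ over any $j$ steps is at least $j!/\kappa^j$.

Call an edge $e$ \emph{redundant} if $D_e$ meets $D_{<e}$ nontrivially, where $D_{<e}$ is the sum of the spaces of the earlier edges. Suppose that a $\xi$-spread $M$-family violates \eqref{eq:dense}. By \eqref{eq:relations}, $\dim\sum_eD_e<\sum_e\dim D_e-\eta\alpha L$. So at least $j=\lceil\beta L\rceil$ edges are redundant, where $\beta=\eta\alpha/M$.

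Choose an ordered basis of every space in the family. Form a \emph{record} that lists the field and the dimensions of the node spaces. For each node $a$ and each matching involving $a$, it also lists the matrix of the inclusion $Z_e\subseteq Z_a$, where $e$ is the edge of that matching at $a$. The record does not name the other end of $e$. There are at most $H^L$ possible records, with $H$ depending only on $M$ and $\kappa$. The record and the edges revealed before $e$ determine $D_{<e}$ in coordinates.

Suppose that the step for $e$ reveals the partner of the point $a$. Call a block $a'$ a \emph{candidate} if $D_{<e}$ contains a vector supported on $\{a,a'\}$ whose component $u$ at $a$ is nonzero. The candidates are determined by the record and the earlier edges. If $e$ is redundant, the partner is a candidate. Since $D_{<e}$ lies in the kernel of summation, such a $u$ belongs to both $Z_a$ and $Z_{a'}$. As $|Z_a|\le M^M$ and the family is $\xi$-spread, there are at most $M^M\xi L$ candidates.

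Thus, if Event~3 fails, there are a record and a set of $j$ steps with the following property. At each of these steps there are at most $M^M\xi L$ candidates, and the partner is one of them. For a fixed record and step, this has probability at most $M^M\xi L/r$ given the earlier edges. (If the record gives different dimensions to the two ends of an earlier edge, we declare that there are no candidates.) Event~3 therefore fails with probability at most
\[
H^L2^{\kappa L}\frac{(\kappa M^M\xi L)^j}{j!}
\le\Big[H2^\kappa\Big(\frac{\mathrm{e}\kappa M^M\xi}{\beta}\Big)^\beta\Big]^L,
\]
provided that $\mathrm{e}\kappa M^M\xi\le\beta$. Choose $\xi>0$ so that this holds and the bracket is at most $\theta$.

\subsubsection*{Conclusion}
Assume the three events, and take any $M$-family. Start with $P=\emptyset$. While some nonzero vector lies in more than $\xi L$ of the images $\bar Z_a$, add one of these nodes to $P$. The vector becomes zero, so $\sum_a\dim\bar Z_a$ drops by more than $\xi L$. This sum starts at no more than $\kappa ML$. The process therefore stops with $|P|\le\kappa M/\xi$, and the images form a $\xi$-spread $M$-family.

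If $|T|>\alpha L$, then \eqref{eq:dense} gives \eqref{eq:bethe}. Suppose that $|T|\le\alpha L$, and take a spanning forest of the subgraph induced by $T$. Edges outside this subgraph carry the zero space. The spaces $D_e$ of the forest edges are linearly independent, as one sees by removing leaves in turn.

By Event~1, a component with $s$ nodes has fewer than $\delta s+1$ non-forest edges. If $s\ge1/\delta$, this is at most $2\delta s$. Otherwise it has at most one such edge, and that edge closes a cycle of length less than $1/\delta$. By Event~2, there are at most $2\delta|T|+c'$ non-forest edges in all. So \eqref{eq:relations} gives \eqref{eq:bethe} with error at most $\eta|T|+Mc'$. The lemma follows with $c_M=\max\{\kappa M/\xi,\,Mc'\}$. $\hfill\blacksquare$

\section*{Appendix B}

Take a binary code of length $\opt$ for any instance, and fix the unwanted messages at $0$. Let $F$ be a largest set of message vectors with the same broadcast, so that $|F|\ge2^{\Vout(\G)-\opt}$.

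\begin{lemma}\label{lem:paste}
Let $x,y\in F$ differ exactly on $\Delta\ne\emptyset$, and let $\Delta'$ be a component of the subgraph of $\U$ induced by $\Delta$. Flipping $x$ on $\Delta'$ gives a vector in $F$, and $\Delta'$ is a connecting set.
\end{lemma}

\begin{IEEEproof}
Each sender's messages meet at most one component of $\Delta$. So each sender sees the same bits in the flipped vector $x'$ as in $x$ or in $y$, and $x'\in F$. If $i\in\Delta'$ and $(i\to j)$ is an arc, receiver $j$ must distinguish $x$ from $x'$, so $j\in\Delta'$. Leaves are constant on $F$, so $\Delta'$ contains none.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:necessary}]
Here $|F|\ge2^{N-r}$. On $F$, either message of a pair determines the other. Given any $r+1$ pairs, the remaining messages thus take at most $2^{N-r-1}$ values, so two vectors of $F$ differ only within the given pairs. By Lemma~\ref{lem:paste}, these pairs contain a connecting set. Apply this to $\lfloor N/(r+1)\rfloor$ disjoint groups of pairs.
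\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
We use the classical fact that constraints on two bits are preserved by majority~\cite{schaefer78}. On any two coordinates, the coordinatewise majority of three vectors agrees with one of them. Since each sender holds at most two messages, $F$ is closed under majority.

Among the coordinates that are not constant on $F$, call $i$ and $j$ equivalent if $x_i\oplus x_j$ is constant on $F$. If there are $k$ classes, then $|F|\le2^k$. We show that every class $A$ is a connecting set.

Choose $x,y\in F$ that differ on $A$, with a difference set $\Delta\supseteq A$ as small as possible. Apply Lemma~\ref{lem:paste} to a component of $\Delta$ that meets $A$. By minimality this component is all of $\Delta$, so $\Delta$ is a connecting set.

Let $w\in F$. On $A$ it agrees with $x$ or with $y$, say with $y$. The majority of $x,y,w$ lies in $F$, and differs from $x$ on $A$ and nowhere outside $\Delta$. By minimality it equals $y$. On $\Delta$ this majority equals $w$, so $w$ agrees with $y$ on $\Delta$. Thus $F$ has only two restrictions to $\Delta$, and they are complementary. Hence $\Delta=A$.

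It follows that $k\le\nu(\G,\U)$, and so $\opt\ge\Vout(\G)-\nu(\G,\U)$. Together with \eqref{eq:pairwise}, this proves the theorem.
\end{IEEEproof}

\section*{Appendix C}

We prove Thm.~\ref{thm:three}. The idea is to spread a quadratic function over small senders, using extra messages as masks. It is adapted from the locality reduction for randomized encodings of Applebaum, Ishai and Kushilevitz~\cite{aik06}.

\subsubsection*{The instance}
Take $m=100$ and a good lift, with a message $x_v$ for each point. Consider the polynomials $\varphi_{i,p}(x_{K_i(v)})$, for each layer $i$ and point $v$ with label $p$, and the $2m$ bits of $\sigma(x_B)$, for each block $B$. By Lemma~\ref{lem:code}, each is computed by a formula of bounded size with two-input AND and XOR gates, in which AND gates read only the variables $x_u$. Use a separate formula for each polynomial, and let $G=O(N)$ be the total number of gates.

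Add a message $z_{i,v}$ for each $i$ and $v$, and two messages $y_g,y'_g$ for each gate $g$. Then $n=(d+1)N+2G$. The digraph $\G$ consists of a directed cycle through $x_v,z_{1,v},\dots,z_{d,v}$ for each $v$, and a two-cycle on $y_g,y'_g$ for each $g$.

An input wire is \emph{represented} by its message $x_u$, and the output wire of a gate $g$ by $y_g$. The senders and their transmissions are as follows.
\begin{enumerate}
\item Let the inputs of a gate $g$ be represented by $w,w'$. One sender holds $\{w,w',y_g\}$ and sends $y_g\oplus g(w,w')$. Another holds $\{w,w',y'_g\}$ and sends $y'_g\oplus g(w,w')$.
\item Let $w$ represent the output of the formula for $\varphi_{i,p}(x_{K_i(v)})$. A sender holds $\{w,z_{i,v}\}$ and sends $w\oplus z_{i,v}$.
\item Let $w$ represent the output of the formula for a bit of $\sigma(x_B)$. A sender holds $w$ and sends it.
\end{enumerate}

\subsubsection*{Achievability}
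Call the XOR of a wire's true value and its representing message the \emph{offset} of the wire. Every receiver knows all offsets. They are zero at the inputs. At an AND gate, the offset is the first bit sent for that gate. At an XOR gate, it is that bit plus the two incoming offsets.

So every receiver learns each $\sigma(x_B)$ and each $z_{i,v}\oplus\varphi_{i,p}(x_{K_i(v)})$. By Lemma~\ref{lem:code}, it learns each $x_v\oplus z_{i,v}$. It also learns each $y_g\oplus y'_g$, so all demands are met. By \eqref{eq:cost}, the length is $2G+dN+2mdL\le n-N/2$. As $n=O(N)$, this is at most $(1-c)n$ for a constant $c>0$.

\subsubsection*{Lower bound}
Take a linear code with alphabet size $q$. By Lemma~\ref{lem:forms}, all messages on a cycle of $\G$ span the same space. Each $y'_g$ and each $z_{i,v}$ is held by only one sender. The same lemma therefore gives $\spn{y_g}\subseteq\spn{w,w'}$ in item~1, and $\spn{x_v}\subseteq\spn{w}$ in item~2. By induction along the formulas, the spaces $\spn{x_v}$ span $\spn{\M}$, and
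\begin{equation}\label{eq:dependent}
\spn{x_v}\subseteq\spn{x_{K_i(v)}}\qquad\text{for all }i,v.
\end{equation}

Put $\spn{x_v}$ on each point $v$ and on its edges, and $\spn{x_B}$ on each block $B$. This is an $M$-family with $M=\Lambda q$. Pass to the images given by Lemma~\ref{lem:lift}. This preserves \eqref{eq:dependent} and lowers the total dimension by at most $Mc_M$.

Let $X$ be the sum of the dimensions at the points. The edges contribute $dX$. By \eqref{eq:dependent}, Lemma~\ref{lem:rank} with $U'_p=U_p$, and \eqref{eq:gamma}, the blocks contribute at most $(d-2)X$. Also $|T|\le(d+1)X\le\Lambda X$. Thus \eqref{eq:bethe} gives
\[
0\le X+(d-2)X-dX+X/4+c_M,
\]
and so $X\le2c_M$. The original code has $h(\M)\le(M+2)c_M$, and \eqref{eq:length} completes the proof. $\hfill\blacksquare$

\begin{IEEEproof}[Proof of Corollary~\ref{cor:groupcast}]
Take $m\ge\max\{100,50/\epsilon\}$ and a good lift. The sender holds all $x_v$. For each $i$ and $v$, a receiver knows $x_{K_i(v)}$ and wants $x_v$. By Lemma~\ref{lem:code} and \eqref{eq:cost}, sending every $\sigma(x_B)$ is a code of length at most $\epsilon N$. Every linear code satisfies \eqref{eq:dependent}, so the argument above bounds its saving by $(M+2)c_M$.
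\end{IEEEproof}

\end{document}
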